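\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}

\title{Rank-one symmetric matrix factorization has two stationary values in every cross norm and no spurious second-order stationary points in any nuclear norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entrywise $\ell_1$-norm of a matrix is the nuclear norm built from the $\ell_1$-norm of vectors. We ask whether this fact alone explains the benign landscape of $\ell_1$-norm rank-one symmetric matrix factorization, and prove that it does. When the residual is measured in any cross norm, every stationary point is globally optimal or has the same value as the origin. For the nuclear norm built from any two vector norms, every second-order stationary point is globally optimal. The latter conclusion also holds for all cross norms over a polyhedral norm, and this property characterizes the polyhedral norms among the semialgebraic ones. It can fail for familiar losses: for $1<p\le q<\infty$, the $\ell_p\to\ell_q$ operator norm gives no spurious local minimizers for any ground truth if and only if $1/p+1/q=1$. We also treat rectangular matrices and symmetric tensors of every order.
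\end{abstract}

\section{Introduction}
Recovering a vector $a\in\R^n$ from $aa^\T$ by minimizing a norm of the residual $aa^\T-uu^\T$ is the simplest model of nonconvex matrix factorization. For the Frobenius norm, the only stationary points are $0$ and $\pm a$, and the origin is not a local minimizer; see, e.g.,~\cite{chi}. For the entrywise $\ell_1$-norm, the spurious stationary points fill a polytope. Nevertheless, none of them is second-order stationary~\cite{gs,jl24}.

The known proofs of these two facts have little in common. The first uses eigenvectors, while the second follows the signs of the individual entries of the residual. Guan and So~\cite[Section~1.1]{gs} explain that spectral methods do not apply to the $\ell_1$-norm, and they add in passing that it coincides with the nuclear $1$-norm. Their analysis does not use this identity, but it suggests a question. \emph{Is the landscape benign for the nuclear norm built from any vector norm? More generally, what remains true for an arbitrary cross norm, that is, a matrix norm lying between the spectral and nuclear norms built from given vector norms?} We have not found this question in the literature.

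In this paper, we give the following answers.
\begin{enumerate}
\item For every cross norm there are exactly two stationary values, and the stationary points have an explicit description (Theorem~\ref{thm:stationary}).
\item There are no spurious second-order stationary points for any nuclear norm, or for any cross norm over a polyhedral norm (Theorem~\ref{thm:main}). This covers all nuclear $p$-norms, the $\ell_{2,1}$-norm, the entrywise $\ell_1$- and $\ell_\infty$-norms, the max-norm, and the $\ell_\infty\to\ell_1$ norm.
\item Over every other semialgebraic norm, some cross norm produces spurious local minimizers (Corollary~\ref{cor:polyhedral}). The obstruction is therefore the curvature of the unit sphere, not its corners.
\item Uniform cross norms over $\ell_p$ produce no spurious local minimizers (Theorem~\ref{thm:lp}). For $1<p\le q<\infty$, the $\ell_p\to\ell_q$ norm produces them exactly when $1/p+1/q\ne1$ (Theorem~\ref{thm:pq}).
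\end{enumerate}

After a discussion of earlier work, Section~\ref{sec:prelim} collects the definitions. Section~\ref{sec:landscape} proves the first two results, and Section~\ref{sec:curved} proves the other two. Section~\ref{sec:beyond} deals with rectangular matrices and tensors, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Related works}
The closest works are those of Guan and So~\cite{gs} and Josz and Lai~\cite{jl24}, which both concern the entrywise $\ell_1$-norm. The former describes the stationary set through a case analysis, with one case left to the reader. The latter gives a complete proof based on monotone step functions. Our descent direction adapts the direction $\pm a-u$ of~\cite{gs}, and our formula for the loss along it extends the one in~\cite[Lemma~3]{jl24}. Our proofs do not rely on either paper. Josz and Lai~\cite{jl22} also settle the rectangular $\ell_1$-norm problem, and Cai, Lai and Li~\cite{cll} have since used the symmetric landscape to analyze the subgradient method.

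Two families of norms have been studied before. Josz et al.~\cite[Propositions~3.1--3.2]{jozls} consider entrywise $\ell_p$-norms of symmetric tensors. They exclude spurious local minimizers for $1<p<\infty$, and strict ones for $p\in\{1,\infty\}$. They also state that there are none at all for $p=1$, but that proof is reported to be invalid in~\cite{jl24}, where the matrix case is repaired. Theorem~\ref{thm:tensor} below includes the statement for every order.

Davis, Drusvyatskiy and Paquette~\cite{ddp} locate the stationary points for orthogonally invariant losses, a class that shares the unitarily invariant norms with ours. Their Lemma~3.1 excludes stationary points near a solution by comparing a linear lower bound with a quadratic upper bound. We use a comparison of the same kind, with constants exact enough to make it global. Cross norms themselves go back to Schatten~\cite{schatten}; see~\cite{ryan} for a modern account.

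\section{Notation and preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $X$ and $Y$ for $\R^n$ equipped with norms $\|\cdot\|_X$ and $\|\cdot\|_Y$, called the \emph{base norms}. Their duals are $\|\cdot\|_{X^*}$ and $\|\cdot\|_{Y^*}$. When $X=Y$, we often drop the subscript. A norm is \emph{polyhedral} if its unit ball is a polytope. The conjugate exponent of $p$ is $p'$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

A \emph{norming functional} of $a\ne0$ in $X$ is a vector $\phi$ with $\|\phi\|_{X^*}=1$ and $\phi^\T a=\|a\|_X$. These vectors form the subdifferential of $\|\cdot\|_X$ at $a$. We write $a\perp_Xu$ if $\|a-su\|_X\ge\|a\|_X$ for all $s\in\R$, which is Birkhoff--James orthogonality~\cite{james}. By the optimality condition for a convex function of $s$, we have $a\perp_Xu$ if and only if $\phi^\T u=0$ for some norming functional $\phi$ of $a$.

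\subsection{Cross norms}
The \emph{spectral} (injective) and \emph{nuclear} (projective) norms over $(X,Y)$ are
\[
\|W\|_\sigma:=\max_{\|\xi\|_{X^*},\,\|\eta\|_{Y^*}\le1}\xi^\T W\eta,
\qquad
\|W\|_\pi:=\min\Big\{\sum_k\|x_k\|_X\|y_k\|_Y: W=\sum_kx_ky_k^\T\Big\}.
\]
The unit ball of $\|\cdot\|_\pi$ is the convex hull of the matrices $xy^\T$ with $\|x\|_X=\|y\|_Y=1$.

\begin{definition}
A matrix norm $N$ is a (reasonable) \emph{cross norm} over $(X,Y)$ if $\|W\|_\sigma\le N(W)\le\|W\|_\pi$ for all $W$. It is \emph{uniform} if, in addition, $N(AWB^\T)\le\|A\|_{X\to X}\|B\|_{Y\to Y}N(W)$ for all $A,B,W$. We say ``over $X$'' when $X=Y$.
\end{definition}

Every cross norm satisfies
\begin{equation}\label{eq:cross}
N(xy^\T)=\|x\|_X\|y\|_Y,\qquad
\|W\eta\|_X\le N(W)\|\eta\|_{Y^*},\qquad
\|W^\T\xi\|_Y\le N(W)\|\xi\|_{X^*}.
\end{equation}
Here are the standard examples.
\begin{itemize}
\item The nuclear $p$-norm is the nuclear norm over $\ell_p$. For $p=1$ it is the entrywise $\ell_1$-norm. The $\ell_{2,1}$-norm, which sums the Euclidean norms of the rows, is the nuclear norm over $(\ell_1,\ell_2)$.
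\item The $\ell_p\to\ell_q$ operator norm is the spectral norm over $(\ell_q,\ell_{p'})$.
\item All nuclear and spectral norms are uniform cross norms. So are the entrywise $\ell_p$-norm over $\ell_p$, the normalized unitarily invariant norms over $\ell_2$, and the max-norm ($\gamma_2$-norm) over $\ell_\infty$.
\end{itemize}

\subsection{Generalized differentiation theory}
Each objective in this paper is a norm composed with a polynomial map. Its Fr\'echet, limiting and Clarke subdifferentials therefore coincide and are given by the chain rule~\cite[Theorem~10.6]{rw}. We denote them by $\partial$. For a norm $N$, we have $S\in\partial N(W)$ if and only if $\langle S,W\rangle=N(W)$ and $\langle S,\cdot\rangle\le N(\cdot)$.

\begin{definition}
A point $u$ is \emph{stationary} for $f$ if $0\in\partial f(u)$. It is \emph{second-order stationary} if, in addition,
\[
d^2f(u;0)(w):=\liminf_{t\searrow0,\ w'\to w}\frac{f(u+tw')-f(u)}{t^2/2}\ge0\quad\text{for all }w.
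\]
A stationary point is \emph{spurious} if it is not a global minimizer.
\end{definition}

Every local minimizer is second-order stationary.

\section{Landscape of cross-norm rank-one symmetric matrix factorization}\label{sec:landscape}
Fix a cross norm $N$ over $(X,Y)$ and a ground truth $a\ne0$. We study the problem
\[
\min\{f(u):=N(Z(u)):u\in\R^n\},\qquad Z(u):=aa^\T-uu^\T.
\]
Its global minimizers are $\pm a$, and
\[
\partial f(u)=\{-(S+S^\T)u:S\in\partial N(Z(u))\}.
\]
We may rescale $a$ and $u$ together, and we may multiply $\|\cdot\|_Y$ and $N$ by a common constant. Unless $a$ is given explicitly, our proofs therefore assume that
\[
\|a\|_X=\|a\|_Y=1,\quad\text{so that}\quad f(0)=1.
\]
Since $f(ta)=|1-t^2|f(0)$, the origin is never a local minimizer.

\subsection{A description of the stationary points for every cross norm}

\begin{theorem}\label{thm:stationary}
A point $u\ne\pm a$ is stationary if and only if
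\[
f(u)=f(0),\qquad a\perp_Xu,\qquad a\perp_Yu.
\]
In particular, the stationary values of $f$ are $0$ and $f(0)$.
\end{theorem}

Before the proof, we check that this recovers~\cite[Theorem~3.1]{gs}. Let $N$ be the entrywise $\ell_1$-norm, and let $\phi$ be a norming functional with $\phi^\T u=0$. Then $\phi^\T Z(u)\phi=f(0)$, so $f(u)=f(0)$ holds if and only if $|Z(u)_{ij}|=\phi_i\phi_jZ(u)_{ij}$ for all $i,j$. The diagonal equations force $|u_i|\le|a_i|$ for all $i$, and these inequalities imply all the equations. The spurious stationary set is thus $\{u:|u_i|\le|a_i|\ \forall i,\ \operatorname{sign}(a)^\T u=0\}$.

\begin{proof}
Suppose that the three conditions hold. Choose norming functionals $\phi$ and $\psi$ of $a$ in $X$ and $Y$ that vanish on $u$. Then $S=\phi\psi^\T$ belongs to $\partial N(Z(u))$ and satisfies $(S+S^\T)u=0$.

Conversely, let $u\ne\pm a$ be stationary. The conditions are clear for $u=0$, so assume $u\ne0$. Put $Z=Z(u)$ and $c=f(u)>0$, and take $S\in\partial N(Z)$ with $(S+S^\T)u=0$. Then
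\[
u^\T Su=0,\qquad a^\T Sa=c,\qquad k:=a^\T Su=-u^\T Sa.
\]
The first two identities show that $a$ and $u$ are linearly independent.

We first prove that $k=0$. Let $T=ZS^\T$. Since $x^\T Sy\le N(xy^\T)=\|x\|_X\|y\|_Y$ for all $x,y$, the bounds in \eqref{eq:cross} give
\[
\|Tx\|_X\le c\,\|S^\T x\|_{Y^*}\le c\,\|x\|_X.
\]
Hence no real eigenvalue of $T$ exceeds $c$. On the other hand, $Ta=ca-ku$ and $Tu=-ka$, so $(c+\sqrt{c^2+4k^2})/2$ is an eigenvalue. This forces $k=0$, and therefore
\begin{equation}\label{eq:key}
c=(a-su)^\T S(a-tu)\le\|a-su\|_X\|a-tu\|_Y\quad\text{for all }s,t\in\R.
\end{equation}

Now let $\phi$ and $\psi$ be any norming functionals of $a$ in $X$ and $Y$. By \eqref{eq:cross},
\[
\|a-(\psi^\T u)u\|_X=\|Z\psi\|_X\le c,\qquad
\|a-(\phi^\T u)u\|_Y=\|Z^\T\phi\|_Y\le c.
\]
Thus \eqref{eq:key} gives $c\le c^2$, that is, $c\ge1$. The choice $s=t=0$ gives $c\le1$, so $c=1$. Finally, setting $t=0$ in \eqref{eq:key} yields $a\perp_Xu$, and setting $s=0$ yields $a\perp_Yu$.
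\end{proof}

\begin{corollary}\label{cor:strict}
If $u$ is a spurious stationary point, then so is $\lambda u$ for every $\lambda\in[-1,1]$. Consequently, $f$ has no spurious strict local minimizer.
\end{corollary}

\begin{proof}
Since $Z(\lambda u)=\lambda^2Z(u)+(1-\lambda^2)aa^\T$, we have $f(\lambda u)\le1$. Norming functionals $\phi,\psi$ that vanish on $u$ give $f(\lambda u)\ge\phi^\T Z(\lambda u)\psi=1$. Hence $f$ is constant on the segment from $-u$ to $u$, and Theorem~\ref{thm:stationary} applies along it. The last claim follows because the origin is not a local minimizer.
\end{proof}

When the base norms agree, the absence of other stationary values has a quantitative form. Its constant does not depend on the norms or on the dimension.

\begin{proposition}
Suppose that $X=Y$. For every $u\ne\pm a$ and $g\in\partial f(u)$,
\[
|f(u)-f(0)|\le\tfrac32\,\|u\|_X\|g\|_{X^*}.
\]
\end{proposition}

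\begin{proof}
Write $g=-(S+S^\T)u$ with $S\in\partial N(Z(u))$, and let $c=f(u)>0$. First, $c=a^\T Sa-u^\T Su\le1+\frac12g^\T u$, which bounds $c-1$.

Next, let $\phi$ be a norming functional of $a$, and put $\tau=\phi^\T u$ and $b=Z(u)\phi=a-\tau u$. Then $\|b\|\le c$ and $|1-\tau^2|=|\phi^\T b|\le c$. The vector $w=\frac12(1-\tau^2)u-\tau b$ thus satisfies $\|w\|\le\frac32c\|u\|$. Moreover, $Z(u)-bb^\T=-(uw^\T+wu^\T)$. Hence
\[
c-c^2\le\langle S,Z(u)-bb^\T\rangle=g^\T w\le\tfrac32c\,\|u\|_X\|g\|_{X^*}.
\]
Dividing by $c$ bounds $1-c$.
\end{proof}

\subsection{Flatness of the base norms along spurious stationary points}
The next lemma links stationarity to the shape of the unit spheres. In the two cases that it covers, a nonzero spurious stationary point must be parallel to a line segment that starts at $a$ and lies in both spheres.

\begin{lemma}\label{lem:flat}
Let $u$ be a spurious stationary point, and consider the inequalities
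\begin{equation}\label{eq:flat}
\|a-\delta u\|_X\le\|a\|_X,\qquad\|a-\delta u\|_Y\le\|a\|_Y.
\end{equation}
\begin{enumerate}
\item[(a)] If $N$ is the nuclear norm, then \eqref{eq:flat} holds whenever $|\delta|$ is small enough.
\item[(b)] If $X=Y$ is polyhedral, then \eqref{eq:flat} holds for some $\delta\in[-1,1]\setminus\{0\}$.
\end{enumerate}
\end{lemma}

By part (a), the nuclear norm over a strictly convex space has only the stationary points $0$ and $\pm a$. This applies to the nuclear $p$-norm for $1<p<\infty$.

\begin{proof}
Assume $u\ne0$, and let $\phi,\psi$ be norming functionals of $a$ in $X,Y$ that vanish on $u$.

(a) Since $\|Z(u)\|_\pi=1$, we can write $Z(u)=\sum_k\theta_kx_ky_k^\T$ with unit vectors $x_k,y_k$ and finitely many weights $\theta_k>0$ that sum to one. From $\phi^\T Z(u)\psi=1$ we get $(\phi^\T x_k)(\psi^\T y_k)=1$ for every $k$. After changing the signs of some pairs $(x_k,y_k)$, we have $\phi^\T x_k=\psi^\T y_k=1$. Choose $\chi$ with $\chi^\T a=0$ and $\chi^\T u=1$, and put $\gamma_k=\chi^\T y_k$. Then
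\[
a=Z(u)\psi=\sum_k\theta_kx_k,\qquad
-u=Z(u)\chi=\sum_k\theta_k\gamma_kx_k,\qquad
\sum_k\theta_k\gamma_k=-\phi^\T u=0.
\]
For small $|\delta|$, the vector $a-\delta u=\sum_k\theta_k(1+\delta\gamma_k)x_k$ is therefore a convex combination of unit vectors of $X$. The same argument applied to $Z(u)^\T$ handles $Y$.

(b) Any two norming functionals $\phi_1,\phi_2$ of $a$ satisfy
\[
1=f(u)\ge\phi_1^\T Z(u)\phi_2=1-(\phi_1^\T u)(\phi_2^\T u).
\]
So there is a sign $\epsilon$ with $\epsilon\,\phi_1^\T u\ge0$ for every norming functional $\phi_1$, and equality holds for $\phi_1=\phi$. The directional derivative of the base norm at $a$ along $-\epsilon u$ is thus zero. As the norm is piecewise linear, it is constant on an initial segment in that direction.
\end{proof}

\subsection{Negative curvature at spurious stationary points}

\begin{theorem}\label{thm:main}
Suppose that $N$ is the nuclear norm over arbitrary $(X,Y)$, or that $N$ is any cross norm over a polyhedral space $X=Y$. For each spurious stationary point $u$, there is $\delta\in[-1,1]\setminus\{0\}$ such that $w=\delta a-u$ satisfies
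\[
f(u+tw)=(1-\delta^2t^2)f(0)\quad\text{for }t\in[0,1],
\qquad
d^2f(u;0)(w)=-2\delta^2f(0)<0.
\]
In particular, every second-order stationary point of $f$ is a global minimizer.
\end{theorem}

Any $\delta\in[-1,1]\setminus\{0\}$ satisfying \eqref{eq:flat} will do. For the entrywise $\ell_1$-norm one can take $\delta=\pm1$, which gives the formulas in~\cite{gs,jl24}.

\begin{proof}
Take $\delta$ from Lemma~\ref{lem:flat} and put $b=a-\delta u$. Since $u+tw=(1-t)u+t\delta a$, expanding gives
\begin{equation}\label{eq:path}
Z(u+tw)=(1-t)^2Z(u)+t(1-t)(ba^\T+ab^\T)+t^2(1-\delta^2)aa^\T.
\end{equation}
The matrices $Z(u)$, $ba^\T$, $ab^\T$ and $aa^\T$ all have $N$-norm at most one. For $t\in[0,1]$, their coefficients are nonnegative and sum to $1-\delta^2t^2$. Hence $f(u+tw)\le1-\delta^2t^2$.

For the reverse bound, let $\phi,\psi$ be norming functionals that vanish on $u$. For every $w'$,
\[
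f(u+tw')\ge\phi^\T Z(u+tw')\psi=1-t^2(\phi^\T w')(\psi^\T w').
\]
Both formulas follow because $\phi^\T w=\psi^\T w=\delta$.
\end{proof}

\section{Revisiting the landscape over curved base norms}\label{sec:curved}
Corollary~\ref{cor:strict} leaves room for spurious local minimizers that are not strict. We now show that they do occur outside the scope of Theorem~\ref{thm:main}, and we identify a further class of norms that avoids them.

\subsection{The necessity of polyhedrality}

\begin{proposition}\label{prop:curved}
Suppose that $\|\cdot\|_X$ is $C^2$-smooth near $a$ and that its Hessian $H$ at $a$ is nonzero. Then there is a cross norm over $X$ for which $f$ has a spurious local minimizer.
\end{proposition}

\begin{proof}
Let $\phi$ be the gradient of the base norm at $a$. The matrix $H$ is positive semidefinite, and $Ha=0$ by homogeneity. So there is $u$ with $\phi^\T u=0$ and $u^\T Hu>0$. By Taylor's formula and convexity,
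\begin{equation}\label{eq:round}
\|a+tu\|>1\quad\text{for all }t\ne0.
\end{equation}
The function $(\|a+tu\|^2-1)/t^2$ is bounded on $\R\setminus\{0\}$. After rescaling $u$, we may therefore assume that $\|sa+tu\|^2\le s^2+t^2$ for all $s,t$. It follows that $(\xi^\T a)^2+(\xi^\T u)^2\le1$ whenever $\|\xi\|_{X^*}\le1$.

Put $Z=Z(u)$. The Cauchy--Schwarz inequality and $\phi^\T Z\phi=1$ give $\|Z\|_\sigma=1$. We also have $\|Z\|_\pi>1$. Otherwise, $u$ would be stationary for the nuclear norm by Theorem~\ref{thm:stationary}, and Lemma~\ref{lem:flat}(a) would contradict \eqref{eq:round}. Define
\[
N(W):=\min_{s\in\R}\big\{|s|+\|W-sZ\|_\pi\big\}.
\]
This is a norm between $\|\cdot\|_\sigma$ and $\|\cdot\|_\pi$, and it gives $f(u)=1$.

Suppose that $v_k\to u$ and $f(v_k)<1$. Let $s_k\in(-1,1)$ attain the minimum defining $N(Z(v_k))$. Every limit point $s$ of $(s_k)$ satisfies $|s|+|1-s|\,\|Z\|_\pi\le1$, so $s=1$. Thus $\varepsilon_k:=1-s_k$ is positive and tends to zero. For large $k$,
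\[
\|\varepsilon_ka-(\phi^\T v_k)v_k\|=\|(Z(v_k)-s_kZ)\phi\|\le\|Z(v_k)-s_kZ\|_\pi<\varepsilon_k.
\]
With $t_k=\phi^\T v_k/\varepsilon_k$, this reads $\|a-t_kv_k\|<1$. Hence the $t_k$ are nonzero and bounded, and \eqref{eq:round} forces $t_k\to0$. Taylor's formula now gives
\[
\|a-t_kv_k\|=1+t_k^2\big(-\varepsilon_k+\tfrac12u^\T Hu+o(1)\big)>1
\]
for large $k$, a contradiction. So $u$ is a local minimizer.
\end{proof}

\begin{corollary}\label{cor:polyhedral}
For a semialgebraic norm $\|\cdot\|_X$, the following are equivalent.
\begin{enumerate}
\item[(i)] The norm is polyhedral.
\item[(ii)] No cross norm over $X$ gives a spurious second-order stationary point for any $a\ne0$.
\item[(iii)] No cross norm over $X$ gives a spurious local minimizer for any $a\ne0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). By smooth cell decomposition~\cite[Chapter~7]{vdd}, a semialgebraic function on $\R^n$ is $C^2$-smooth on finitely many connected open sets whose union is dense. By Proposition~\ref{prop:curved}, the norm is affine on each of these sets. By convexity and continuity, it is the maximum of the resulting affine functions, so it is polyhedral.
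\end{proof}

\subsection{Uniform cross norms over $\ell_p$}
On a curved sphere, the segment in Lemma~\ref{lem:flat} is not available. For uniform norms over $\ell_p$, we can replace it with a linear map that slightly rotates $a$ towards $u$.

\begin{theorem}\label{thm:lp}
Let $1\le p\le\infty$, and let $N$ be a uniform cross norm over $\ell_p$. Then $f$ has no spurious local minimizer.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we may assume $1<p<\infty$. The unique norming functional of $a$ has entries $\phi_i=\operatorname{sign}(a_i)|a_i|^{p-1}$. Let $u\ne0$ be a spurious stationary point, so that $f(u)=1$ and $\phi^\T u=0$. Fix $\lambda\in(0,1)$. We will find points arbitrarily close to $\lambda u$ at which $f<1$. Letting $\lambda\to1$ then proves the theorem.

\emph{Step 1: An expansion of the base norm.} If $p=2$, let $J=\{1,\dots,n\}$ and $H=I$. Otherwise, let $J$ be the support of $a$, and let $H$ be diagonal with entries $(p-1)|a_i|^{p-2}$ on $J$ and zero elsewhere. Put $Q(x)=x^\T Hx$ and $h=Q(u)\ge0$. As $x\to0$,
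\begin{equation}\label{eq:expansion}
\frac{\|a+x\|_p^p-1}{p}=\phi^\T x+\frac12Q(x)+o(Q(x))+\frac1p\sum_{i\notin J}|x_i|^p.
\end{equation}
For $i\notin J$ and the standard basis vector $e_i$, we have
\[
1+s^2u_i^2=(\phi+se_i)^\T Z(u)(\phi-se_i)\le(1+|s|^{p'})^{2/p'}.
\]
If $p<2$, letting $s\to0$ gives $u_i=0$. Hence, for every $p$,
\begin{equation}\label{eq:offsupport}
\sum_{i\notin J}|tu_i|^p=o(t^2)\quad\text{as }t\to0.
\end{equation}

\emph{Step 2: A map of norm close to one.} Define a linear map $A_t$ by
\[
A_ta=a+tu,\qquad A_tz=\lambda z-\lambda t(u^\T Hz)a\quad\text{whenever }\phi^\T z=0.
\]
We claim that
\begin{equation}\label{eq:opnorm}
\|A_t\|_{p\to p}^2\le1+ht^2+o(t^2).
\end{equation}
The map $A_0=\lambda I+(1-\lambda)a\phi^\T$ has norm one. By the equality case of H\"older's inequality, it attains this norm only at multiples of $a$. By compactness, for small $t$ the map $A_t$ attains its norm at a vector $a+z$, where $\phi^\T z=0$ and $z=z(t)\to0$ as $t\to0$. Write $A_t(a+z)=a+x$, so that $x=\lambda z+tu-\lambda t(u^\T Hz)a$. Then
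\[
\phi^\T x=-\lambda t\,u^\T Hz,\qquad
Q(x)=\lambda^2Q(z)+2\lambda t\,u^\T Hz+ht^2+o(Q(z)+t^2).
\]
For $i\notin J$, convexity gives $|x_i|^p\le\lambda|z_i|^p+(1-\lambda)^{1-p}|tu_i|^p$. Applying \eqref{eq:expansion} to $x$ and $z$, and using \eqref{eq:offsupport}, we obtain
\[
\frac{\|a+x\|_p^p-\|a+z\|_p^p}{p}
\le\frac{ht^2}{2}-\frac{1-\lambda^2}{2}Q(z)+o(Q(z)+t^2)
\le\frac{ht^2}{2}+o(t^2).
\]
Since $\|a+z\|_p\ge\phi^\T(a+z)=1$, this proves \eqref{eq:opnorm}.

\emph{Step 3: Descent.} We have $A_tu=\lambda(u-tha)$. Comparing the coefficients of $aa^\T$, $au^\T+ua^\T$ and $uu^\T$ shows that $A_tZ(u)A_t^\T=\mu_tZ(v_t)$ for $|t|<\lambda$, where
\[
\mu_t=\frac{\lambda^2(1+ht^2)^2}{\lambda^2-t^2},\qquad
v_t=\frac{(\lambda^2-t^2)u-t(1+\lambda^2h)a}{\lambda(1+ht^2)}.
\]
By uniformity and \eqref{eq:opnorm}, for small $t\ne0$,
\[
f(v_t)\le\|A_t\|_{p\to p}^2/\mu_t\le1-(h+\lambda^{-2})t^2+o(t^2)<1.
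\]
Since $v_t\to\lambda u$, the proof is complete.
\end{proof}

The base norm in Theorem~\ref{thm:lp} cannot be made arbitrary. Unlike the nuclear norm, the spectral norm can produce spurious local minimizers even when $X=Y$.

\begin{example}\label{ex:spectral}
For $j\ge1$ and $c\in\{2,-1\}$, put $\varepsilon_j=(-1/8)^j$ and $\xi_{j,c}=(1,c\varepsilon_j)^\T/(1+2\varepsilon_j^2)^{1/2}$. Let $N$ be the spectral norm over $\R^2$ with the base norm $\|x\|=\sup_{j,c}|\xi_{j,c}^\T x|$. Take $a=(1,0)^\T$ and $u=(0,1)^\T$. Then
\[
f(u)=\sup_{i,j,c,d}\frac{|1-cd\,\varepsilon_i\varepsilon_j|}{(1+2\varepsilon_i^2)^{1/2}(1+2\varepsilon_j^2)^{1/2}}\le1.
\]
Indeed, the numerator is at most $1+2\varepsilon_i^2$ if $i=j$, and at most $1+\varepsilon_i^2/2\le(1+2\varepsilon_i^2)^{1/2}$ if $i<j$.

Now let $v=(t,y)^\T$ be close to $u$. If $t=0$, letting $j\to\infty$ in $\xi_{j,2}^\T Z(v)\xi_{j,-1}$ gives $f(v)\ge1$. If $t\ne0$, there is $j$ with $\varepsilon_j=-Kt$ for some $K\in[2,128]$, and
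\[
f(v)\ge\xi_{j,2}^\T Z(v)\xi_{j,-1}=1+t^2\,\frac{Ky-1-2K^2(1-y^2)}{1+2K^2t^2}>1
\]
when $y$ is close enough to $1$. Thus $u$ is a spurious local minimizer.
\end{example}

\subsection{A dichotomy for operator norms}
When the two base norms differ, the failure already occurs for standard losses such as the $\ell_2\to\ell_4$ norm.

\begin{theorem}\label{thm:pq}
Let $n\ge2$ and $1<p\le q<\infty$. The function $f(u)=\|aa^\T-uu^\T\|_{p\to q}$ is free of spurious local minimizers for every $a\ne0$ if and only if $1/p+1/q=1$.
\end{theorem}

The proof uses Bonami's two-point hypercontractive inequality~\cite{bonami},~\cite[Chapters~9--10]{odonnell}. With $a=(1,1)^\T$ and $e=(1,-1)^\T$, it states that for all $s,t\in\R$,
\begin{equation}\label{eq:bonami}
2^{-1/q}\|sa+\rho te\|_q\le2^{-1/p}\|sa+te\|_p
\quad\text{whenever }|\rho|\le\sqrt{(p-1)/(q-1)}.
\end{equation}

\begin{proof}
If $q=p'$, then the loss is the spectral norm over $\ell_q$, and Theorem~\ref{thm:lp} applies.

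Suppose that $q\ne p'$. An example with $n=2$ can be padded with zeros, since passing to a submatrix does not increase the operator norm. So let $a$ and $e$ be as above. The numbers $\alpha=\sqrt{p-1}$ and $\beta=\sqrt{q'-1}=1/\sqrt{q-1}$ are distinct. Put $u=\sqrt{\alpha\beta}\,e$. Since $Z(u)(sa+te)=2(sa-\alpha\beta te)$, inequality \eqref{eq:bonami} gives
\[
f(u)\le2^{1+1/q-1/p}=f(0).
\]

Choose $K\in\R$ with $K\sqrt{\alpha\beta}\,(1/\beta-1/\alpha)=2$. For $v=ta+ye$ close to $u$, we test $Z(v)$ against $\xi=a-(Kt/\beta)e$ and $\eta=a+(Kt/\alpha)e$. The expansion $\|a+se\|_r=2^{1/r}\big(1+\frac{r-1}{2}s^2+O(s^4)\big)$ gives
\begin{align*}
\frac{f(v)}{f(0)}\ge\frac{\xi^\T Z(v)\eta}{f(0)\|\xi\|_{q'}\|\eta\|_p}
&=\frac{1-t^2(1-Ky/\beta)(1+Ky/\alpha)}{1+K^2t^2+O(t^4)}\\
&=1+t^2\Big[-1+Ky\Big(\frac1\beta-\frac1\alpha\Big)+K^2\Big(\frac{y^2}{\alpha\beta}-1\Big)\Big]+O(t^4).
\end{align*}
The bracket tends to $1$ as $v\to u$. Hence $f(v)\ge f(0)\ge f(u)$ for all $v$ near $u$, and $u$ is a spurious local minimizer.
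\end{proof}

\section{Extensions to rectangular matrices and tensors}\label{sec:beyond}
\subsection{Rectangular matrices}
Here $X$ and $Y$ may have different dimensions. For nonzero $a\in X$ and $b\in Y$, let
\[
G(u,v):=N(ab^\T-uv^\T).
\]
For the entrywise $\ell_1$-norm, Josz and Lai~\cite[Theorem~1]{jl22} proved that $G$ has no spurious local minimizer if and only if $ab^\T$ has no zero entry. The next result shows that their criterion is an instance of differentiability of the base norms.

\begin{theorem}
Suppose that $N$ is the nuclear norm over $(X,Y)$, or that $N$ is any cross norm and both $X$ and $Y$ are polyhedral. Then $G$ has no spurious local minimizer if and only if $\|\cdot\|_X$ is differentiable at $a$ and $\|\cdot\|_Y$ is differentiable at $b$.
\end{theorem}

\begin{proof}
Normalize $\|a\|_X=\|b\|_Y=1$. Suppose that $a$ has two distinct norming functionals $\phi_1,\phi_2$. They are linearly independent, so there is $u$ with $\phi_1^\T u>0>\phi_2^\T u$. For each $u'$ near $u$, some convex combination $\phi$ of them vanishes on $u'$. If $\psi$ is a norming functional of $b$, then for every $v'$,
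\[
G(u',v')\ge\phi^\T(ab^\T-u'{v'}^\T)\psi=1=G(u,0).
\]
So $(u,0)$ is a spurious local minimizer. The same argument applies to $b$.

Now suppose that the norming functionals $\phi$ of $a$ and $\psi$ of $b$ are unique. Let $(u,v)$ be a local minimizer with value $c>0$, and put $W=ab^\T-uv^\T$. There is $S\in\partial N(W)$ with $Sv=0$ and $S^\T u=0$. Hence
\[
c=(a-su)^\T S(b-tv)\le\|a-su\|_X\|b-tv\|_Y\quad\text{for all }s,t.
\]
The vectors $W\psi=a-(\psi^\T v)u$ and $W^\T\phi=b-(\phi^\T u)v$ have norm at most $c$. As in the proof of Theorem~\ref{thm:stationary}, we get $c=1$, $a\perp_Xu$ and $b\perp_Yv$. Thus $\phi^\T u=\psi^\T v=0$.

If $v=0$, then $G(u+ta,sb)=\|a-s(u+ta)\|_X$. At $s=0$, this equals $1$ and has derivative $-t$ in $s$. Taking $t\ne0$ small contradicts local minimality. The case $u=0$ is symmetric.

If $u$ and $v$ are both nonzero, then $\|a-\delta u\|_X\le1$ and $\|b-\delta v\|_Y\le1$ for small $\delta>0$. In the polyhedral case, this holds because the base norms are linear near $a$ and $b$. In the nuclear case, the proof of Lemma~\ref{lem:flat}(a) applies to $W$ with $\chi^\T b=0$ and $\chi^\T v=1$, and likewise to $W^\T$. As in \eqref{eq:path}, the residual at $\big((1-t)u+t\delta a,\,(1-t)v+t\delta b\big)$ equals
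\[
(1-t)^2W+t(1-t)\big((a-\delta u)b^\T+a(b-\delta v)^\T\big)+t^2(1-\delta^2)ab^\T.
\]
Its norm is at most $1-\delta^2t^2$ for $t\in[0,1]$, which is again a contradiction.
\end{proof}

\subsection{Symmetric tensors}
For tensors of order $m\ge2$ over $X$, the spectral norm $\|W\|_\sigma$ is the maximum of $\langle\xi_1\otimes\dots\otimes\xi_m,W\rangle$ over unit vectors $\xi_j$ of $X^*$. The unit ball of the nuclear norm is the convex hull of the products $x_1\otimes\dots\otimes x_m$ of unit vectors of $X$. A cross norm $N$ lies between these two norms. It is uniform if $N((A_1\otimes\dots\otimes A_m)W)\le N(W)\prod_j\|A_j\|_{X\to X}$ always holds. For $a\ne0$, let
\[
F(u):=N(a^{\otimes m}-u^{\otimes m}).
\]
For $m\ge3$ the origin is always second-order stationary, so we consider local minimizers.

\begin{theorem}\label{thm:tensor}
Suppose that $N$ is the nuclear norm over any $X$, or a uniform cross norm over a polyhedral $X$. Then $F$ has no spurious local minimizer. In particular, this holds for the entrywise $\ell_1$- and $\ell_\infty$-norms in every order.
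\end{theorem}

\begin{proof}
Suppose that $u$ is a local minimizer with $c=F(u)>0$, and put $W=a^{\otimes m}-u^{\otimes m}$. Since $F(ta)=|1-t^m|$, we have $u\ne0$.

\emph{Step 1: Every norming functional $\phi$ of $a$ vanishes on $u$, and $c=1$.} For $\lambda\in[0,1]$, the map $P_\lambda=\lambda I+(1-\lambda)a\phi^\T$ has norm one and fixes $a$. By uniformity, the tensor
\[
R(\lambda_1,\dots,\lambda_m):=a^{\otimes m}-P_{\lambda_1}u\otimes\dots\otimes P_{\lambda_m}u
\]
has norm at most $c$ throughout $[0,1]^m$. For $\lambda<1$ close to $1$, the point $v=P_\lambda u$ is therefore also a local minimizer with value $c$. So there is $S\in\partial N(R(\lambda,\dots,\lambda))$ such that $x\mapsto\langle S,x^{\otimes m}\rangle$ has zero gradient at $v$. By homogeneity $\langle S,v^{\otimes m}\rangle=0$, and thus $\langle S,a^{\otimes m}\rangle=c$.

The function $\langle S,R(\cdot)\rangle$ is affine in each variable and attains its maximum $c$ over the cube at an interior point. It is therefore constant. Its value at the origin is $(1-(\phi^\T u)^m)c$, so $\phi^\T u=0$. Finally, $c=\langle S,a^{\otimes m}\rangle\le1=\langle\phi^{\otimes m},W\rangle\le c$.

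\emph{Step 2: $\|a\pm\delta u\|\le1$ for small $\delta>0$.} In the polyhedral case, Step~1 shows that the directional derivatives of the base norm at $a$ along $\pm u$ vanish, which suffices.

In the nuclear case, write $W$ as a convex combination $\sum_k\theta_kx_{k1}\otimes\dots\otimes x_{km}$ of products of unit vectors, with all $\theta_k>0$. Since $\langle\phi^{\otimes m},W\rangle=1$, we can change an even number of signs in each product so that $\phi^\T x_{kj}=1$ for all $k,j$. Take $\chi$ with $\chi^\T a=0$ and $\chi^\T u=1$. Contracting the last $m-1$ indices of $W$ with $\phi$, and separately with $\chi$, gives
\[
a=\sum_k\theta_kx_{k1},\qquad -u=\sum_k\theta_k\gamma_kx_{k1},\qquad\text{where }\gamma_k=\prod_{j\ge2}\chi^\T x_{kj}.
\]
Here $\sum_k\theta_k\gamma_k=-\phi^\T u=0$, so $a\pm\delta u$ are convex combinations of the $x_{k1}$ for small $\delta$.

\emph{Step 3: Descent.} Fix $\lambda\in(0,1)$ and put $V_t=a^{\otimes m}-(\lambda u+ta)^{\otimes m}-\lambda^mW$. Expand $V_t$ in the $2^m$ linearly independent tensor products of the vectors $a\pm\delta u$. The coefficients are continuous in $t$, and at $t=0$ they all equal $2^{-m}(1-\lambda^m)>0$. For small $t>0$, the norm $N(V_t)$ is thus at most their sum, which is $\langle\phi^{\otimes m},V_t\rangle=1-t^m-\lambda^m$. Hence $F(\lambda u+ta)\le1-t^m<c$. Such points come arbitrarily close to $u$, a contradiction.
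\end{proof}

Our last example shows that uniformity cannot be dropped from Theorem~\ref{thm:tensor}. It also shows that Theorem~\ref{thm:stationary} and Corollary~\ref{cor:strict} fail for tensors of order three.

\begin{example}
Let $m=3$ and $X=(\R^2,\|\cdot\|_1)$. Take $a=(1,2)^\T$, $u=(9^{1/3},0)^\T$ and $W_0=a^{\otimes3}-u^{\otimes3}$. Testing $W_0$ against products of the vectors $(1,\pm1)^\T$ gives the values $18,-18,-6,-10$, so $\|W_0\|_\sigma=18$. Let $S$ have entry $1$ where at least two indices equal $2$, and entry $0$ elsewhere. Then $\langle S,v^{\otimes3}\rangle=3v_1v_2^2+v_2^3$ and $\langle S,W_0\rangle=20$. The norm
\[
N(W):=\max\Big\{\|W\|_\sigma,\ \tfrac{19}{20}|\langle S,W\rangle|+\tfrac1{20}\min_{s\in\R}\|W-sW_0\|_1\Big\}
\]
lies between $\|\cdot\|_\sigma$ and the entrywise norm $\|\cdot\|_1=\|\cdot\|_\pi$, so it is a cross norm. It gives $F(u)=19$ and $F(0)=27$.

The derivative of $v\mapsto v^{\otimes3}$ at $u$ is injective. Its range is annihilated by $S$ and therefore meets $\R W_0$ only at zero. It follows that $F(u+w)\ge19+\kappa\|w\|-O(\|w\|^2)$ for some $\kappa>0$. Thus $u$ is a strict local minimizer with $0<F(u)<F(0)$.
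\end{example}

\section{Concluding remarks and future works}\label{sec:conclusion}
The benign landscape of $\ell_1$-norm rank-one symmetric matrix factorization has two ingredients. Because the loss is a cross norm, all spurious stationary points lie at the level of the origin. Because it is a nuclear norm, or alternatively because its base norm is polyhedral, each of them has a direction of negative curvature. Neither ingredient refers to the entries of the residual.

We leave three questions open. The first is to classify the $\ell_p\to\ell_q$ norms with $p>q$, where \eqref{eq:bonami} is not available. The second is whether Theorem~\ref{thm:lp} extends from local minimizers to second-order stationary points. The third is whether, for a uniform cross norm over an arbitrary space, the behavior in Example~\ref{ex:spectral} is confined to a null set of ground truths.

\end{document}
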